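# The Cube-Root Law for Epidemic Intervention on Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epidemic is about to spread on a weighted network, and we have a budget for lowering edge weights. How close can an efficient algorithm get to the fewest possible infections? Li, Eliassi-Rad and Zhang (2023) optimize a spectral surrogate for this goal. We study the goal itself, in the deterministic SIR and SEIR models with symmetric contacts.

We show that an explicit measure of the final outbreak is convex in the edge weights, above the epidemic threshold as well as below it. Its gradient is a nonlinear edge centrality: the product of the attack rates at the two ends of an edge. This has two consequences. First, if the best intervention leaves a fraction OPT of the population infected, then with $1+\varepsilon$ times the budget we can reach $O((\mathrm{OPT}/\varepsilon)^{1/3})$ in polynomial time, on every network. Improving the exponent $1/3$ is NP-hard. Second, for bounded contact rates and vanishing initial infection, the $p$-th moment of the attack rates can be minimized within a constant factor if and only if $p=3$, unless P = NP. We determine the optimal exponent for every other $p$, and a single Frank-Wolfe algorithm attains all of them.

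## 1 Introduction

Consider a disease moving among population groups, with a weight matrix $W$ recording how much the groups mix. Which contacts should be reduced if only a limited amount of weight can be removed?

The usual answer is spectral. Tong et al. [2] delete the edges with the largest product of eigenvector scores. Li, Eliassi-Rad and Zhang [1] identify this product as a gradient, and use it to minimize the sum of the top $r$ squared singular values. They then measure the effect on infections by simulation.

The spectrum determines whether a large outbreak occurs, but it does not determine its size. When the budget cannot stop the epidemic everywhere, the spectral optimum can leave 79% of the population infected although another intervention protects almost everyone (Section 2). The number of infections is harder to optimize, because it is defined by a nonlinear fixed point and is neither convex nor concave in the weights.

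Our starting point is that the gradient identity of [1] has an exact nonlinear counterpart. Let $z_i$ be the *attack rate* of group $i$, the fraction of it that is eventually infected. Let $\mu_i$ be its share of the population. For vanishing initial infection, define

$$\Phi(W)=\sum_i\mu_i\,\psi(z_i),\qquad \psi(x)=\Big(1-\frac x2\Big)\ln\frac1{1-x}-x=\frac{x^3}{12}+\frac{x^4}{12}+\cdots .$$

We show that $\Phi$ is convex on symmetric nonnegative matrices, and that

$$\nabla\Phi(W)=\tfrac12\,zz^{\top}.$$

Reducing edges iteratively by the score $z_iz_j$ therefore reaches the global minimum of a quantity defined by the actual outbreak. Our results show what this gives, and that its exponents cannot be improved.

- **The third moment.** Within the given budget, this algorithm approximates the smallest possible $\sum_i\mu_iz_i^3$ within a factor $1+6R$. Here $R$ is the largest reproduction number of a group (Theorem 3.3).
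- **The number of infections.** With $1+\varepsilon$ times the budget, a second algorithm leaves at most a $10(\mathrm{OPT}/\varepsilon)^{1/3}$ fraction infected, up to an arbitrarily small additive error. This holds for all symmetric weights, populations, costs and initial infections (Theorem 3.4).
- **Optimality.** For each $p\ne3$, the best achievable $p$-norm of the attack rates is the optimum raised to the power $\min(p/3,3/p)$. Any larger exponent is NP-hard. Under the Unique Games Conjecture, this remains so when the budget is multiplied by any constant, and directed networks admit no guarantee of this kind (Theorem 4.1 and Proposition 4.2).

**Organization.** Section 2 defines the model. Section 3 develops the algorithms, and Section 4 states the lower bounds. Sections 5 and 6 discuss earlier work and open questions. Appendix A contains the proofs.

## 2 Preliminaries

**Problem setup.** There are $n$ groups with population shares $\mu_i>0$ summing to one. We write $\|v\|_p=(\sum_i\mu_i|v_i|^p)^{1/p}$ and $\langle u,v\rangle=\sum_i\mu_iu_iv_i$. Matrix products such as $v^\top Mv$ are unweighted.

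Let $M$ be a symmetric nonnegative weight matrix, with loops allowed. Initially a fraction $1-e^{-b_i}$ of group $i$ is infected, where $b\ge0$. The attack rates satisfy the final size equation

$$z=T(z),\qquad T_i(v)=1-\exp\big(-b_i-(Mv)_i/\mu_i\big). \tag{2.1}$$

With $\ell(x)=-\ln(1-x)$, this reads $\ell(z_i)=b_i+(Mz)_i/\mu_i$.

Let $z(M,b)$, or simply $z(M)$, be the largest solution in $[0,1]^n$. It is the only solution when every $b_i$ is positive, by Lemma A.1. For $b=0$ it is the limit as the initial infection in every group decreases to zero. The infected fraction of the population is $\|z\|_1$.

Given symmetric weights $W$, symmetric positive costs $c$ and a budget $B$, the feasible interventions are

$$\mathcal P_B=\Big\{M=M^\top:\ 0\le M\le W,\ \ \sum_{i,j}c_{ij}(W_{ij}-M_{ij})\le B\Big\}.$$

Inequalities between matrices or vectors are entrywise. Unit costs give the budget constraint of [1]. For $1\le p<\infty$, put

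$$\mathrm{OPT}_p=\inf_{M\in\mathcal P_B}\|z(M)\|_p,\qquad \gamma_p=\min\Big(\frac p3,\frac3p\Big),\qquad R=\max\Big(1,\ \max_i\frac1{\mu_i}\sum_jW_{ij}\Big).$$

**Example.** In the mobility model of Chang et al. [3], group $i$ has $N_i$ residents and pays $X_{ik}$ visits to location $k$. Take its deterministic version with visits constant in time. The susceptible and infectious fractions satisfy

$$\dot S_i=-S_i\frac{(WI)_i}{\delta_I\mu_i},\qquad W=\frac{\delta_I}{\sum_jN_j}\Big(XDX^\top+\beta_{\rm base}\,\mathrm{diag}(N)\Big).$$

Here $D$ is the diagonal matrix of transmission coefficients of the locations, and $\delta_I$ is the mean infectious period. Since $\int_0^\infty I_j\,dt=\delta_Iz_j$, integration gives (2.1). The matrix $W$ is symmetric.

**A limit of spectral objectives.** Let $\mu=(\delta,1-\delta)$ with $\delta<1/2$, and let $W=\mathrm{diag}(4,2)$. Take unit costs, $b=0$ and $B=1+\delta$. For either rank $r$, the objective of [1] spends the whole budget on the first group, whether or not the weights are normalized by population. Both groups then have reproduction number at least 2, so more than 79% are infected. Spending the budget on the second group leaves at most a fraction $\delta$ infected.

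**Frank-Wolfe algorithm.** This method repeatedly minimizes the linear approximation of a convex objective over the feasible set and takes a short step toward the minimizer. Our convergence proof follows the standard pattern [16].

## 3 Outbreak Optimization with Frank-Wolfe

### 3.1 Attack rates as edge centrality

Let $G(x)=\int_0^x\ell(s)\,ds$. For $v\in[0,1]^n$, define

$$F(M,b;v)=\tfrac12v^\top Mv+\sum_i\mu_i\big(b_iv_i-G(v_i)\big),\qquad \Phi(M,b)=\max_vF(M,b;v).$$

As a maximum of affine functions, $\Phi$ is jointly convex in $(M,b)$. It is also nondecreasing in each entry. Although $F$ need not be concave in $v$, the epidemic always selects its global maximizer.

**Lemma 3.1.** *Let $z=z(M,b)$. For every $v\in[0,1]^n$,*

$$F(M,b;v)\le F(M,b;z)-\tfrac1{12}\|v-z\|_3^3. \tag{3.1}$$

*Consequently,*

$$\Phi(M,b)=\sum_i\mu_i\psi(z_i)+\tfrac12\langle b,z\rangle\ \ge\ \tfrac1{12}\|z\|_3^3+\tfrac12\langle b,z\rangle. \tag{3.2}$$

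*If $E$ is symmetric, $M+E\ge0$, and $\sum_j|E_{ij}|\le r\mu_i$ for all $i$, then*

$$0\le\Phi(M+E,b)-\Phi(M,b)-\tfrac12z^\top Ez\le\tfrac43r^{3/2}. \tag{3.3}$$

We call $z_iz_j$ the *outbreak centrality* of the edge $(i,j)$. Consider a connected network with equal populations and $b=0$, scaled down toward the epidemic threshold. Then $z\to0$, equation (2.1) becomes linear, and $z/\|z\|_2$ tends to the leading eigenvector. The score of [1, 2] is thus the limit of outbreak centrality at the threshold.

### 3.2 Global optimization within the budget

**Derivation of the algorithm.** By (3.3), the direction-finding step minimizes $z^\top Xz$ over $X\in\mathcal P_B$. As in [1], a greedy procedure does this.

**Lemma 3.2.** *For $v\ge0$, the following procedure minimizes $v^\top Xv$ over $\mathcal P_B$. Start from $W$ and remove edges in decreasing order of $v_iv_j/c_{ij}$ until the budget is spent, removing the last edge fractionally.*

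*Proof.* Each unit of budget spent on $(i,j)$ lowers the objective by $v_iv_j/c_{ij}$. The problem is therefore a fractional knapsack. ∎

**Algorithm 1** (accuracy $0<\xi<1$). Set $M=W$ and $\eta=\xi^2/(16R^3)$. Repeat the following $\lceil\eta^{-1}\ln(3R/(2\xi))\rceil$ times, and return $M$.

1. Compute $v$ by applying the map $T$ of the current $M$ to the all-ones vector $\lceil54R^4/\xi^3\rceil$ times.
2. Compute $X$ from $v$ by Lemma 3.2.
3. Replace $M$ by $(1-\eta)M+\eta X$.

**Theorem 3.3.** *Algorithm 1 returns $M\in\mathcal P_B$ with $\Phi(M,b)\le\min_{\mathcal P_B}\Phi(\cdot,b)+\xi$. Let $z=z(M)$, and let $z^*=z(M^*)$ for any $M^*\in\mathcal P_B$. Then*

$$\|z\|_3^3+6\langle b,z\rangle\le\kappa\|z^*\|_3^3+6\langle b,z^*\rangle+12\xi, \tag{3.4}$$

*where $\kappa=\min\{(1-\max_iz_i^*)^{-1},\ 1+6R+6\max_ib_i\}$. In particular, if $b=0$, then simultaneously for all $p\ge1$,*

$$\|z\|_p\le(1+6R)^{1/3}\,\mathrm{OPT}_p^{\gamma_p}+(12\xi)^{1/\max(p,3)}. \tag{3.5}$$

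The constants are small for moderate outbreaks. If $b=0$ and the optimum keeps every attack rate below one half, the ratio for $\|z\|_3$ is at most $2^{1/3}<1.26$.

If all $b_i$ equal $\beta>0$, then (3.4) also bounds the number of infections multiplicatively:

$$\|z\|_1\le\Big(1+\frac{\kappa\max_i(z_i^*)^2}{6\beta}\Big)\|z^*\|_1+\frac{2\xi}\beta .$$

With 1% initially infected and an optimum that keeps every group below 20%, this ratio is less than 1.84.

**Running time analysis.** On a network with $m$ edges, the algorithm uses $(n+m\log m)\,\mathrm{poly}(R/\xi)$ operations. The number of iterations depends neither on $n$ nor on a spectral gap.

### 3.3 Optimization on networks with hubs

A small group with very many contacts can dominate $\Phi$ while contributing few infections. This is why $R$ appears in Theorem 3.3. To remove it, we let the optimization treat such a group as already infected.

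**Derivation of the algorithm.** Fix $0<\varepsilon\le1$ and put $\nu=\varepsilon/(1+\varepsilon)$. A variable $y_j\in[0,1]$ records the extent to which group $j$ is treated as infected. A symmetric matrix $0\le A\le W$ holds the contacts that are modeled exactly. The remaining contacts are charged as an outside source of infection:

$$s_j=(1-y_j)b_j+\frac{y_j}\nu+\frac1{\mu_j}\sum_i\big(M_{ij}-y_jW_{ij}-A_{ij}\big)_+ .$$

Each $s_j$ is convex in $(M,A,y)$. Hence so is $\Phi(A,s)$.

**Algorithm 2.** Minimize $\Phi(A,s)$ over $M\in\mathcal P_B$, $A$ and $y$, to additive error $\xi/96$. Return $M'=\big((1+\varepsilon)M-\varepsilon W\big)_+$.

**Theorem 3.4.** *Algorithm 2 runs in time polynomial in the input length and $\log(1/\xi)$. It returns $M'\in\mathcal P_{(1+\varepsilon)B}$ such that, for every $M^*\in\mathcal P_B$,*

$$\|z(M')\|_3^3\le\frac{768}\varepsilon\|z(M^*)\|_2^2+\xi .$$

*In particular, $\|z(M')\|_1\le10(\mathrm{OPT}_1/\varepsilon)^{1/3}+\xi^{1/3}$.*

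## 4 Lower Bounds

The exponents above came from the leading term of $\psi$. We now show that they belong to the problem.

**Theorem 4.1.** *Fix $p\in[1,\infty)\setminus\{3\}$, $\varepsilon>0$ and $\alpha\ge1$. There is a constant $R_0$ with the following property. Suppose that an algorithm, on all instances with $b=0$ and $R\le R_0$, returns $M\in\mathcal P_{\alpha B}$ with*

$$\|z(M)\|_p\le O\big(\mathrm{OPT}_p^{\gamma_p+\varepsilon}\big)+\xi,$$

*in time polynomial in the input length and $1/\xi$. Then:*

*(a) If $\alpha=1$, then P = NP.*

*(b) For any $\alpha$, the Unique Games Conjecture implies P = NP.*

*For $p<3$, both statements hold even if the algorithm handles only unit costs.*

Since $\gamma_p<1$, this excludes a constant-factor approximation for every $p\ne3$. It matches (3.5) for every such $p$, and Theorem 3.4 for $p=1$. A proof of the Unique Games Conjecture has been released [7]. We keep the hypothesis visible so that the dependence is clear.

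The reduction uses an amplifier. Along a chain of groups with geometrically changing sizes, the quantity $\mu_iz_i^2$ is nearly conserved. A nearly critical city with attack rate $t$ behaves in such a chain like a group of size $t$. Thus a severe outbreak in a group of size $t^3$ can cause an attack rate of about $t$ in the city, and conversely. These two outbreaks have $p$-th moments $t^3$ and $t^p$, which agree only for $p=3$. We make it hard to stop the cheaper outbreak from causing the more expensive one.

Without symmetry there is no such conservation, and no guarantee survives.

**Proposition 4.2.** *Allow $W$ and $M$ to be asymmetric, and assume the Unique Games Conjecture. Fix $\alpha\ge1$ and $\delta>0$. Given an instance with unit costs, $R\le8$ and $\mathrm{OPT}_1\le\delta$, it is NP-hard to find an intervention of cost at most $\alpha B$ with $\|z\|_1\le1/3$.*

## 5 Related Work

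Most guarantees for network intervention concern eigenvalues. Besides [1, 2], they include approximation algorithms for edge deletion [13] and geometric programs for resource allocation [14]. Matamalas, Arenas and Gómez [15] rank edges by a score computed from the nonlinear epidemic state and evaluate it empirically.

Yi et al. [5] study edge deletion in deterministic SIR models through a supermodular upper bound on infections, valid under a stability condition. When transmission is certain, minimizing infections is an unbalanced cut problem with a constant bicriteria approximation [12]. Our exchange of budget for accuracy in Section 3.3 is in that spirit. For stochastic SIR on general graphs, Babay et al. [4] lose a factor $O(n^{2/3})$ in both budget and infections, and they do better on restricted graphs. That model differs from ours. We know of no earlier guarantee against the true optimum of (2.1) that covers arbitrary symmetric networks above the threshold.

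The variational method behind Lemma 3.1 is classical for sublinear elliptic equations. The inequality (A.1) and the substitution $w=v^2$ are discrete forms of arguments of Brezis and Oswald [8] and Díaz and Saá [9]. For the diffusive logistic equation, Kurata and Shi [10] optimize the analogous energy, while Mazari, Nadin and Privat [11] study the total population. Our contribution is the use of this energy for network intervention, the relaxation for hubs, and the matching lower bounds. Theorem 4.1(b) and Proposition 4.2 start from Lee's hardness theorem for shortest path interdiction [6].

## 6 Conclusion

Replacing eigenvector scores by attack rates turns the iterative greedy method into a global optimizer of an outbreak measure. This measure approximates the third moment of the attack rates and gives the optimal exponent for every other moment.

Two questions remain. First, our results concern static networks. Is there an analogue for time-varying ones? The product objective of [1] is not convex in general, as two $1\times1$ matrices already show. Second, our hard instances use very unequal populations. Is a better exponent possible when all groups have the same size?

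## References

[1] D. Li, T. Eliassi-Rad, H. R. Zhang. Optimal intervention on weighted networks via edge centrality. SDM 2023. arXiv:2303.09086.

[2] H. Tong, B. A. Prakash, T. Eliassi-Rad, M. Faloutsos, C. Faloutsos. Gelling, and melting, large graphs by edge manipulation. CIKM 2012.

[3] S. Chang et al. Mobility network models of COVID-19 explain inequities and inform reopening. Nature 589, 2021.

[4] A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, A. Vullikanti. Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296.

[5] Y. Yi, L. Shan, P. E. Paré, K. H. Johansson. Edge deletion algorithms for minimizing spread in SIR epidemic models. arXiv:2011.11087.

[6] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. ICALP 2017. arXiv:1607.05133.

[7] OpenAI. The Unique Games Theorem. Preprint, September 2026. github.com/openai/math.

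[8] H. Brezis, L. Oswald. Remarks on sublinear elliptic equations. Nonlinear Analysis 10, 1986.

[9] J. I. Díaz, J. E. Saá. Existence et unicité de solutions positives pour certaines équations elliptiques quasilinéaires. C. R. Acad. Sci. Paris 305, 1987.

[10] K. Kurata, J. Shi. Optimal spatial harvesting strategy and symmetry-breaking. Appl. Math. Optim. 58, 2008.

[11] I. Mazari, G. Nadin, Y. Privat. Optimal control of resources for species survival. arXiv:1807.09012.

[12] A. Hayrapetyan, D. Kempe, M. Pál, Z. Svitkina. Unbalanced graph cuts. ESA 2005.

[13] S. Saha, A. Adiga, B. A. Prakash, A. Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. SDM 2015.

[14] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, G. J. Pappas. Optimal resource allocation for network protection against spreading processes. IEEE Trans. Control Netw. Syst. 1, 2014.

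[15] J. T. Matamalas, A. Arenas, S. Gómez. Effective approach to epidemic containment using link equations in complex networks. arXiv:1711.10443.

[16] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML 2013.

[17] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] B. Mohar. Face covers and the genus problem for apex graphs. J. Combin. Theory Ser. B 82, 2001.

## A Complete Proofs

We use $\ell(x)\ge x+x^2/2$ on $[0,1)$ and $\ell(x)\le x+x^2$ on $[0,\frac12]$. We also use the following standard comparison principle, which does not require symmetry.

**Lemma A.1.** *Let $z=z(M,b)$ and $v\in[0,1]^n$.*

*(a) If $v\le T(v)$, then $v\le z$.*

*(b) If $T(v)\le v$, and $v_i>0$ wherever $z_i>0$, then $z\le v$.*

*(c) For all $i,j$, we have $z_i\ge\frac12\min(1,M_{ij}z_j/\mu_i)$.*

*Proof.* The map $T$ is monotone and continuous, so its iterates from the all-ones vector decrease to the largest fixed point. In (a), all these iterates dominate $v$.

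For (b), suppose that $\lambda=\max_{i:z_i>0}z_i/v_i$ exceeds one and is attained at $i$. Strict concavity of $1-e^{-x}$ gives $z_i\le T_i(\lambda v)<\lambda T_i(v)\le z_i$, a contradiction.

Part (c) follows from $1-e^{-x}\ge\frac12\min(1,x)$. ∎

### A.1 Proof of Lemma 3.1

Put $q_i(x)=(\ell(x)-b_i)/x$, with $q_i(0)=1$ when $b_i=0$. The power series of $\ell$ gives $q_i'\ge\frac12$. We first show that

$$v^\top Mv\le\sum_i\mu_i\,q_i(z_i)\,v_i^2\quad\text{for all }v,\text{ with equality at }v=z. \tag{A.1}$$

If $z_i=0$, then $b_i=0$ and $z$ vanishes at all neighbors of $i$. So on each connected component, $z$ is either positive or identically zero.

On a positive component, multiply $2v_iv_j\le v_i^2z_j/z_i+v_j^2z_i/z_j$ by $M_{ij}$ and sum. Since $(Mz)_i=\mu_iq_i(z_i)z_i$, this gives (A.1).

On a zero component, the matrix $(M_{ij}/\mu_i)$ has Perron eigenvalue at most one. Otherwise a small multiple of its Perron vector would contradict Lemma A.1(a). This matrix is similar to the symmetric matrix $(M_{ij}/\sqrt{\mu_i\mu_j})$, so (A.1) holds there too.

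Let $f_i(x)=\frac12q_i(z_i)x^2+b_ix-G(x)$. By (A.1), $F(M,b;v)\le\sum_i\mu_if_i(v_i)$, with equality at $z$. Moreover,

$$f_i(z_i)-f_i(v_i)=\int_{z_i}^{v_i}x\big(q_i(x)-q_i(z_i)\big)\,dx\ge\frac{(v_i-z_i)^2(2v_i+z_i)}{12}\ge\frac{|v_i-z_i|^3}{12}.$$

This proves (3.1).

Substituting $z^\top Mz=\sum_i\mu_iz_i(\ell(z_i)-b_i)$ into $F$ gives (3.2), because

$$\tfrac12x\ell(x)-G(x)=\psi(x)=\frac{x^3}{12}\sum_{k\ge0}\frac{6(k+1)}{(k+2)(k+3)}x^k. \tag{A.2}$$

The lower bound in (3.3) follows by evaluating $F(M+E,b;\cdot)$ at $z$. For the upper bound, every $v\in[0,1]^n$ satisfies

$$\tfrac12\big|v^\top Ev-z^\top Ez\big|=\tfrac12\big|(v-z)^\top E(v+z)\big|\le r\|v-z\|_1\le r\|v-z\|_3. \tag{A.3}$$

Together with (3.1), this bounds the remainder in (3.3) by $\max_{x\ge0}(rx-x^3/12)=\frac43r^{3/2}$. ∎

### A.2 Proof of Theorem 3.3

**The inner loop.** Let $v^0$ be the all-ones vector and $v^{k+1}=T(v^k)$. Write $u=v^k$ and $v=v^{k+1}$, so that $u\ge v\ge z$. We have $v^\top Mu=\sum_i\mu_iq_i(v_i)v_i^2$. Subtracting (A.1) gives

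$$\tfrac12\|v-z\|_3^3\le\sum_i\mu_iv_i^2\big(q_i(v_i)-q_i(z_i)\big)\le v^\top M(u-v)\le R\|u-v\|_1 .$$

The right sides sum over $k$ to at most $R$, and the left sides decrease. Hence $\|v^k-z\|_3^3\le2R/k$. Step 1 therefore achieves $\|v-z\|_3\le\xi/(3R)$.

**The outer loop.** Let $M^\circ$ minimize $\Phi$ on $\mathcal P_B$, and let $\Delta=\Phi(M,b)-\Phi(M^\circ,b)$. By Lemma 3.2, $v^\top(X-M^\circ)v\le0$. By (A.3), $\frac12z^\top(X-M^\circ)z\le\xi/3$. The lower bound in (3.3) gives $\frac12z^\top(M^\circ-M)z\le-\Delta$.

The upper bound in (3.3) now shows that the next gap is at most

$$(1-\eta)\Delta+\frac{\eta\xi}3+\frac43(\eta R)^{3/2}=(1-\eta)\Delta+\frac{2\eta\xi}3 .$$

Initially $\Delta\le\frac12\sum_{i,j}W_{ij}\le R/2$. The final gap is therefore at most $\xi$.

**The attack rates.** The coefficients of the sum in (A.2) are at most $1$. For $k\ge1$ they are also at most $6/k$. Hence

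$$12\psi(x)\le x^3\min\big\{(1-x)^{-1},\ 1+6\ell(x)\big\}.$$

Since $\ell(z_i^*)\le b_i+R$, equation (3.2) yields (3.4).

For $p\le3$, inequality (3.5) follows from $\|z\|_p\le\|z\|_3$ and $\|z^*\|_3^3\le\|z^*\|_p^p$. For $p\ge3$, it follows from $\|z\|_p^p\le\|z\|_3^3$ and $\|z^*\|_3\le\|z^*\|_p$. ∎

### A.3 Proof of Theorem 3.4

**The value of the relaxation.** Fix $M^*\in\mathcal P_B$. Let $z^*=z(M^*)$ and $H=\{j:z_j^*>\frac12\}$. Take $M=M^*$, let $y$ be the indicator of $H$, and let $A$ be $M^*$ with the rows and columns of $H$ set to zero. Then $s_j=1/\nu$ on $H$, and $s_j=b_j+\sum_{i\in H}M^*_{ij}/\mu_j$ elsewhere. Put $\zeta=z(A,s)$.

Define $v_j=1$ on $H$, and $v_j=1-(1-z_j^*)^2\le2z_j^*$ elsewhere. For $j\notin H$,

$$s_j+(Av)_j/\mu_j\le b_j+2(M^*z^*)_j/\mu_j\le2\ell(z_j^*)=\ell(v_j).$$

If $v_j=0$, then $(A,s)$ agrees with $(M^*,b)$ on the component of $j$, so $\zeta_j=0$. Lemma A.1(b) thus gives $\zeta\le v$.

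A group $j\in H$ is isolated in $A$, and contributes at most $\mu_j/\nu\le(8/\varepsilon)\mu_j(z_j^*)^2$ to $\Phi(A,s)$. For $j\notin H$, use (3.2) with $\psi(x)\le x\ell(x)/2$ and $s_j\le\ell(\zeta_j)$. The contribution of $j$ is at most

$$\mu_j\zeta_j\ell(\zeta_j)\le4\mu_jz_j^*\ell(z_j^*)\le6\mu_j(z_j^*)^2.$$

The relaxation therefore has value at most $(8/\varepsilon)\|z^*\|_2^2$.

**Rounding.** Let $(M,A,y)$ be any feasible point. Since $W-M'\le(1+\varepsilon)(W-M)$, we have $M'\in\mathcal P_{(1+\varepsilon)B}$.

Fix $\tau>0$. Put $\zeta=z(A,s+\tau\mathbf 1)$, which is positive, and $v=\min(1,2\zeta)$. We check the hypothesis of Lemma A.1(b) for $(M',b)$ and $v$. Only indices with $\zeta_j<\frac12$ need checking. For these, $y_j/\nu\le\ell(\zeta_j)<1$, so $y_j<\nu$.

If $M'_{ij}>0$, then $M_{ij}=(1-\nu)M'_{ij}+\nu W_{ij}\ge(1-y_j)M'_{ij}+y_jW_{ij}$. So for every $i$,

$$(1-y_j)M'_{ij}\le A_{ij}+(M_{ij}-y_jW_{ij}-A_{ij})_+ .$$

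Multiply by $v_i$ and sum, using $v_i\le2\zeta_i$ on the first term and $v_i\le1$ on the second. This gives

$$\begin{aligned}(1-y_j)\Big(b_j+\frac{(M'v)_j}{\mu_j}\Big)&\le s_j-\frac{y_j}\nu+\frac{2(A\zeta)_j}{\mu_j}\le2\Big(\ell(\zeta_j)-\frac{y_j}\nu\Big)\\&\le2(1-y_j)\ell(\zeta_j)\le(1-y_j)\ell(v_j).\end{aligned}$$

Hence $z(M',b)\le2\zeta$. By (3.2),

$$\|z(M',b)\|_3^3\le96\,\Phi(A,s+\tau\mathbf 1)\le96\big(\Phi(A,s)+\tau\big).$$

Letting $\tau\to0$ proves the first bound of the theorem. The second follows from $\|\cdot\|_1\le\|\cdot\|_3$ and $\|z^*\|_2^2\le\|z^*\|_1$.

**Running time.** We use the following form of the ellipsoid method [17, Chapter 4]. A convex function on a rational polytope, given by an approximate evaluation oracle, can be minimized to additive error $\xi$. The time is polynomial in the input length, $\log(1/\xi)$ and the logarithm of the function's Lipschitz constant.

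The partial derivatives of $\Phi$ are bounded by one, and $s$ has an at most exponential Lipschitz constant. So it suffices to evaluate $\Phi$.

Substitute $v_i=\sqrt{w_i}$ in $F$. The functions $\sqrt{w_iw_j}$ and $\sqrt{w_i}$ are concave. The function $G(\sqrt w)$ is convex, because its derivative $\ell(\sqrt w)/(2\sqrt w)$ increases. Thus $F$ is concave in $w$. Restricting $v$ to $[\tau,1-\tau]^n$, for exponentially small $\tau$, changes the maximum negligibly and leaves an at most exponential Lipschitz constant. The same method therefore evaluates $\Phi$. ∎

### A.4 The amplifier

In Theorem 4.1 we may assume $\gamma_p+\varepsilon\le1$. Fix an integer $\rho\ge16$ with $\log_\rho16\le\varepsilon/4$. Let $t=\rho^{-J}$, where $J$ is a large integer chosen below. We use unnormalized populations, whose total will lie in $[1,2]$. Dividing populations, weights and budget by this total leaves the attack rates unchanged.

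The *frame* has a source $s$ and a chain $x_0,\dots,x_J$. Group $x_j$ has population $m_j$, and the edge $x_jx_{j+1}$ has weight $\frac14\sqrt{m_jm_{j+1}}$. The other data are as follows.

| | $p<3$ | $p>3$ |
|---|---|---|
| $m_j$ | $t^3\rho^{2j}$ | $t\rho^{-2j}$ |
| source $s$ | population $t^3$, loop $2t^3$ | population $1$, loop $1+t$ |
| city | population $1$, loop $1-t$, edge of weight $t/4$ to $x_J$ | none |
| $\theta$ | $1$ | $t$ |
| $\delta$ | $8t^{3/p}$ | $8t$ |

In both cases $\theta^2m_0=t^3$ and $t^3\le\delta\le8t$. Every entry of the frame has cost $m_0/t^3$, which is one when $p<3$.

A *valve* consists of further groups of total population at most $m_0$, with unit-cost edges among these groups, $s$ and $x_0$. Its edges have total weight at most $m_0/2$ at each of $s$ and $x_0$. Both valves below give $R\le\rho$.

**Lemma A.2.** *Let $M$ have cost at most $m_0/8$, and let $z=z(M,0)$.*

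*(a) We have $z_s\ge\theta/2$. If $z_{x_0}\ge g\theta$ with $g\le1$, then $\|z\|_p\ge g\,t^{\varepsilon/4}\delta^{\gamma_p}/400$.*

*(b) Let $v$ be a positive vector on the valve groups, $s$ and $x_0$, with $v\le\min(1,8\theta)$, $v_s=\min(1,4\theta)$ and $v_{x_0}=\omega\le t^4$. Suppose that $T(v)\le v$ at the valve groups, and that valve edges contribute at most $m_0\omega/2$ to $(Mv)_{x_0}$. Then $\|z\|_p\le\delta$.*

*Proof.* (a) Each frame entry loses at most $t^3/8$. Lemma A.1(a), applied to the vector equal to $\theta/2$ at $s$ and zero elsewhere, gives $z_s\ge\theta/2$.

Each chain edge keeps at least half its weight. Lemma A.1(c) and induction give

$$z_{x_j}\ge g\,16^{-j}\sqrt{t^3/m_j}.$$

Put $\Lambda=g16^{-J}\ge gt^{\varepsilon/4}$. If $p>3$, then $z_{x_J}\ge\Lambda$ on a population of $t^3$, so $\|z\|_p\ge\Lambda t^{3/p}/2$.

If $p<3$, then $z_{x_J}\ge\Lambda t$. The city's attack rate $a$ satisfies $\ell(a)\ge(1-2t)a+\Lambda t^2/8$. Either $a>t$, or $\ell(a)\le a+ta$. In both cases $a\ge\Lambda t/24$, so $\|z\|_p\ge\Lambda t/48$. The claim follows from the definition of $\delta$.

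(b) Extend $v$ by $v_{x_j}=\omega\sqrt{m_0/m_j}\le t^3$, and give the city the value $v_{x_J}$. Each frame neighbor of $x_j$ contributes at most $v_{x_j}/4$ to $(Mv)_{x_j}/m_j$. The city's weights sum to less than one. So $T(v)\le v$ on the chain and at the city.

At the source there is nothing to check if $p<3$. If $p>3$, then $(Mv)_s\le(1+2t)v_s\le\ell(v_s)$.

Lemma A.1(b) gives $z\le v$. For $p>3$, all entries of $v$ are at most $8t$. For $p<3$, they are at most $t^3$ outside a population of $2t^3$, so $\|z\|_p^p\le3t^3$. ∎

Run the algorithm of Theorem 4.1 with $\xi=t^3$, on an instance with $\mathrm{OPT}_p\le\delta$ and $\alpha B\le m_0/8$. Its output satisfies $\|z\|_p=O(t^\varepsilon\delta^{\gamma_p})$. By Lemma A.2(a), once $t$ is small enough,

$$z_{x_0}<t^{\varepsilon/2}\,\theta. \tag{A.4}$$

It remains to build valves for which (A.4) is hard to achieve. In both constructions $1/t$ is polynomial in the size of the starting instance.

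### A.5 Proof of Theorem 4.1(a)

Finding an independent set of size $k$ in a simple cubic graph, when one exists, is NP-hard [18]. Let the graph have $N$ vertices, with $N$ large. Set

$$J=\lceil(32/\varepsilon)\log_\rho N\rceil,\qquad\sigma=\frac{m_0}{10^4N},\qquad\lambda=\frac1{100N}.$$

The valve has a group of population $1.8\sigma$ for each vertex $u$ and for each edge $e$. Its edges are:

- $s$–$u$, of weight $(3-\lambda)\sigma$, for each $u$;
- $u$–$e$, of weight $\sigma$, whenever $u\in e$;
- $e$–$x_0$, of weight $7\sigma$, for each $e$.

The budget is $B=2\sigma(3N-\lambda k)\le m_0/8$. The factor two accounts for the two matrix entries of an edge.

**An independent set gives $\mathrm{OPT}_p\le\delta$.** Let $I$ be independent of size $k$. Delete $s$–$u$ for each $u\in I$, and delete all three edges $u$–$e$ for each $u\notin I$. This costs exactly $B$.

Take $\omega=t^4$ and $v_e=60\omega$. Take $v_u=100\omega$ on $I$, and $v_u=\min(1,2v_s)$ off $I$. Each $e$ has at most one remaining vertex neighbor. The inequalities $180/1.8\le100$, $107/1.8\le60$ and $3/1.8\le2$ give $T(v)\le v$ on the valve. The contribution at $x_0$ is $630N\sigma\omega\le m_0\omega/2$. So Lemma A.2(b) applies.

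**A solution satisfying (A.4) gives an independent set.** Call a valve edge *closed* if its remaining weight is below $\lambda\sigma/(10N)$, and *open* otherwise.

An open path $s$–$u$–$e$–$x_0$ would give $z_{x_0}=\Omega(\theta N^{-7})$, by Lemma A.1(c). This contradicts (A.4), because $t^{\varepsilon/2}\le N^{-16}$. So no such path exists.

Let $Q$ be the set of $e$ for which $e$–$x_0$ is closed. Among the vertices that lie on no edge of $Q$, let $I$ be those for which $s$–$u$ is closed. Each of the others has all three edges $u$–$e$ closed. We have listed at most $5N$ closed edges. Together they lose weight at least

$$\sigma\Big(7|Q|+(3-\lambda)|I|+3\big(N-2|Q|-|I|\big)-\frac\lambda2\Big)=\sigma\Big(3N+|Q|-\lambda|I|-\frac\lambda2\Big).$$

The budget allows a loss of only $\sigma(3N-\lambda k)$. Since $\lambda|I|\le0.01$, it follows that $Q$ is empty and $|I|\ge k$. It also follows that the unlisted valve edges lose at most $0.02\sigma$ in total.

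Suppose that $I$ contains both ends of an edge $e=uu'$. The six valve edges from $u$ and $u'$ to edge groups are unlisted, so each keeps weight at least $0.98\sigma$. Let $v$ equal $1/20$ at $u$, $u'$ and $e$, equal $1/40$ at the four other adjacent edge groups, and vanish elsewhere. On its support,

$$(Mv)_i/\mu_i\ge(1.96/1.8)\,v_i\ge v_i+v_i^2\ge\ell(v_i).$$

Lemma A.1(a) gives $z_e\ge1/20$. Since $e$–$x_0$ is open, $z_{x_0}=\Omega(N^{-3})$, which again contradicts (A.4). Thus $I$ is independent, and it can be read from $M$ in polynomial time. ∎

### A.6 Proofs of Theorem 4.1(b) and Proposition 4.2

We use the following form of Lee's result [6, Theorem 1.4(3)].

> Assume the Unique Games Conjecture. For every constant $C>1$ there is a constant $L$ for which the following task is NP-hard. The input is a simple undirected graph with two terminals and an integer $k$, such that deleting some $k$ edges makes the distance between the terminals at least $L$. The task is to find at most $Ck$ edges whose deletion makes this distance exceed $L/C$.

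**Proof of Theorem 4.1(b).** Take $C=\max(4\alpha,64/\varepsilon)$. Let the graph have $N$ vertices, adding isolated ones so that $N$ is large. Set $J=\lfloor(L/4)\log_\rho N\rfloor$, so that $N^{-L/4}\le t<\rho N^{-L/4}$.

Use the graph as the valve, with terminals $s$ and $x_0$. Every other vertex has population $m_0/N$, and every edge has weight $w=m_0/N^3$. Put $B=2wk\le m_0/N$. Then $\alpha B\le m_0/8$ for large $N$.

Delete the promised $k$ edges, and let $d(u)$ be the resulting distance from $s$. Put $v_s=\min(1,4\theta)$ and $v_u=v_sN^{-\min(d(u),L)}$. Then $\omega=v_{x_0}\le N^{-L}\le t^4$. Neighboring values differ by a factor of at most $N$. So valve edges contribute at most $N\cdot w\cdot Nv_u=(m_0/N)v_u$ to $(Mv)_u$. Lemma A.2(b) gives $\mathrm{OPT}_p\le\delta$.

Now take the algorithm's output, and delete from the graph every edge whose remaining weight is below $w/2$. There are at most $2\alpha k\le Ck$ such edges. Suppose that a path of length at most $L/C$ still joins the terminals. By Lemma A.1(c), the attack rate falls by a factor of at most $4N^3\le N^4$ at each step. Hence

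$$z_{x_0}\ge\tfrac12\theta N^{-4L/C}\ge\tfrac12\theta\,(t/\rho)^{\varepsilon/4}.$$

This contradicts (A.4) for large $N$. The deleted edges therefore solve Lee's task. ∎

**Proof of Proposition 4.2.** Use the source and valve just constructed, with $p=1$ and $\varepsilon=1/2$. Put $g=\frac12N^{-4L/C}$ and $h=\lceil\log_2(1/g)\rceil$.

Replace the chain and the city by groups $x_0,\dots,x_h$. The last has population $1$, and the others have population $m_0$. Let $W_{x_{j+1},x_j}$ be eight times the population of $x_{j+1}$, and let the reverse entries be zero. All costs are one, $R\le8$, and the total population is $1+o(1)$.

Extend the vector $v$ of the previous proof by $v_{x_j}=8^j\omega\le64N^{-L/2}$. Lemma A.1(b) shows that $\mathrm{OPT}_1\to0$ as $N\to\infty$.

Given an intervention of cost at most $\alpha B$, delete each graph edge for which either entry is below $w/2$. There are at most $4\alpha k\le Ck$ of them. If a path of length at most $L/C$ remains, then $z_{x_0}\ge g$ as before. Each new entry keeps at least half its weight, so Lemma A.1(c) gives $z_{x_{j+1}}\ge\min(\frac12,2z_{x_j})$. Hence $z_{x_h}\ge\frac12$, and $\|z\|_1>\frac13$ for large $N$. An intervention with $\|z\|_1\le\frac13$ therefore solves Lee's task. ∎
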